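# SHARP ORDERS OF EIGENVALUE MATCHING FOR MATRIX POLYNOMIALS IN GENERALIZED BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an $m\times m$ matrix polynomial of degree $n$ with nonsingular leading coefficient be expressed in a basis satisfying Melman's condition with constant $\gamma$, and let $\rho$ be the Cauchy radius of its coefficients. We show that its eigenvalues can be paired with the zeros of the last basis polynomial, each taken $m$ times, at distances $O(\gamma\rho\log n)$, independently of $m$. The factor $\log n$ drops to $\log\log n$ when the basis polynomials have real zeros. It drops to the iterated logarithm $\log^*n$ for real scalar polynomials in a basis orthogonal on the real line. Each of the three orders is optimal over its class.

**AMS(MOS) subject classification:** 15A18, 30C15, 42C05

## 1 Introduction

Let $q_0,\dots,q_n$ be scalar polynomials with $\deg q_j=j$, and let
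$$P(z)=A_nq_n(z)+\dots+A_1q_1(z)+A_0q_0(z),$$
where $A_j\in\mathbb C^{m\times m}$ and $A_n$ is nonsingular. The eigenvalues $\lambda_1,\dots,\lambda_{nm}$ of $P$ are the zeros of $\det P$. They are expensive to compute, and one would like to know how accurately the norms of the coefficients locate them. For the power basis this has been studied extensively, see, e.g., [1], [3], [4]. For other bases we start from a theorem of Melman [7], which extends scalar results from [10, Chapter 8]. All matrix norms below are subordinate.

**Definition 1.1 (Admissible basis).** Let $r_{1j},\dots,r_{jj}$ be the zeros of $q_j$. The basis is *$\gamma$-admissible* if, for $j=1,\dots,n$, there are numbers $\alpha_i^{(j)}\ge0$ with $\sum_i\alpha_i^{(j)}\le\gamma$ and
$$\left|\frac{q_{j-1}(z)}{q_j(z)}\right|\le\sum_{i=1}^j\frac{\alpha_i^{(j)}}{|z-r_{ij}|}.\tag{1}$$

Newton bases, where $q_0=1$ and each $q_j/q_{j-1}$ is a monic linear polynomial, are admissible with $\gamma=1$. So are monic orthogonal bases. By an orthogonal basis we always mean real polynomials that are orthogonal for a positive measure on the real line.

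**Definition 1.2 (Cauchy radius).** The Cauchy radius $\rho$ is the positive root of $\|A_n^{-1}\|^{-1}x^n=\sum_{j<n}\|A_j\|x^j$. We set $\rho=0$ if $A_0=\dots=A_{n-1}=0$.

**Theorem 1.1 (Melman [7]).** *In a $\gamma$-admissible basis, every eigenvalue of $P$ belongs to one of the disks $|z-r_{ij}|\le\gamma\rho$. A component of their union that holds $k$ zeros of $q_n$ holds $km$ eigenvalues.*

This theorem assigns eigenvalues to individual zeros of $q_n$ only when the disks are separated. When they overlap, it allows all the eigenvalues to gather at one end of a long chain of disks. The following quantity measures how far this can actually go.

**Definition 1.3 (Matching distance).** Let $b_1,\dots,b_{nm}$ be the zeros of $q_n^m$. Then
$$d(P)=\min_\sigma\max_j|\lambda_j-b_{\sigma(j)}|,$$
where $\sigma$ ranges over all permutations.

Theorem 1.1 gives $d(P)\le n(n+1)\gamma\rho$, and $d(P)\le2n\rho$ in a Newton basis. We determine the true order of growth. It is $\log n$ in general, $\log\log n$ for bases with real zeros, and $\log^*n$ for real scalar polynomials in orthogonal bases. Here $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value at most $1$. The order $\log\log n$ is attained by real matrix polynomials in orthogonal bases. Thus matrix polynomials behave strictly worse than scalar ones, although their inclusion theorems are identical.

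The closest earlier results on matching concern perturbations. Bhatia, Elsner and Krause [2] bound the matching distance by following each root along a homotopy, a device that we borrow. Kahan [5] found the sharp order $\log n$ for arbitrary perturbations of a Hermitian matrix of order $n$. His results apply to orthogonal expansions, viewed as perturbed Jacobi matrices, but the norm of that perturbation is not controlled by $\rho$. Bounds for pairs of matrix polynomials, based on companion matrices, appear in [6].

We now state two known results that will be needed. Throughout, $c$ and $C$ denote positive absolute constants unless stated otherwise, and zeros are counted with multiplicity.

**Theorem 1.2.** *There is an absolute constant $c_0$ such that every compact connected set $X\subset\mathbb C$ of diameter $\ell>0$ carries a probability measure $\mu$ without atoms satisfying*
$$\mu\Big\{z:\Big|\sum_j\frac{c_j}{z-r_j}\Big|\ge\tau\Big\}\le\frac{c_0}{\tau\ell}\sum_j|c_j|$$
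*for every $\tau>0$ and every finite sum with complex $c_j,r_j$ $(j\ge1)$.*

Indeed, $X$ has analytic capacity at least $\ell/4$. By Tolsa's theorem ([14], see also [15, Chapters 4 and 6]), $X$ carries a measure of mass at least $c\ell$ that gives each disk of radius $r$ mass at most $r$, and for which the Cauchy transform has $L^2$ norm at most $1$. The weak type inequality of [9, Theorem 1] applies to this measure, and it remains to normalize it.

**Lemma 1.1.** *Let $f$ be analytic in $|z-z_0|\le r$, with $f(z_0)\neq0$ and $|f|\le e^\kappa|f(z_0)|$ there.*

*(a) The disk $|z-z_0|\le r/2$ contains at most $\kappa/\log2$ zeros of $f$. Along any radius of that disk that is free of zeros, $\arg f$ changes by at most $\pi(1+\kappa/\log2)$.*

*(b) If $\kappa>1$, then $|f'(z)/f(z)-\sum_\zeta(z-\zeta)^{-1}|\le C\kappa/r$ for $|z-z_0|\le r/4$, where $\zeta$ ranges over the zeros in (a).*

These are the classical lemmas of Jensen, Backlund and Landau, see [13, §§3.9, 9.4].

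We prove the upper bounds in Section 2 and construct the extremal examples in Section 3.

## 2 Main results

**Theorem 2.1.** *Let $P$ be expressed in a $\gamma$-admissible basis, with $A_n$ nonsingular and Cauchy radius $\rho$.*

*(a) We have $d(P)\le ec_0\,\gamma\rho\,(1+\log n)$.*

*(b) If all zeros of $q_1,\dots,q_n$ are real, then $d(P)\le70\,\gamma\rho\,(23+\log\log 20n)$.*

*(c) Let $m=1$. If the basis is a Newton basis with real nodes, or if it is orthogonal and $P$ is real, then $d(P)\le C\gamma\rho\,(1+\log^*n)$.*

**Theorem 2.2.** *For every sufficiently large $n$, there are monic polynomials $P$ of degree $n$, with $\gamma=1$ and $\rho>0$, of each of the following kinds.*

*(a) $P$ is scalar, the basis is a Newton basis with complex nodes, and $d(P)\ge c\rho\log n$.*

*(b) $P$ has real matrix coefficients of a size depending on $n$, the basis is a Newton basis with real nodes, and $d(P)\ge c\rho\log\log n$ for the $1$-, $2$- and $\infty$-norms.*

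*(c) $P$ is real and scalar, the basis is a Newton basis with real nodes, and $d(P)\ge c\rho\log^*n$.*

*In (b) and (c) the basis can also be taken monic and orthogonal, for a measure depending on $n$.*

To prove Theorem 2.1 we may assume $\rho>0$. Set
$$D_k=A_n^{-1}A_{n-k},\qquad h_k=\frac{q_{n-k}}{q_{n-k+1}},\qquad R_k=h_1\cdots h_k=\frac{q_{n-k}}{q_n}.$$
Then
$$F:=\frac{A_n^{-1}P}{q_n}=I+\sum_{k=1}^nD_kR_k,\qquad\sum_{k=1}^n\|D_k\|\rho^{-k}\le1.\tag{2}$$
In particular, $\|F-I\|\le\max_k|\rho^kR_k|$.

### 2.1 Arbitrary admissible bases

**Proof of Theorem 2.1(a).** Multiplying (1) by $|z-r|$ and letting $z\to r$ shows that the poles of $h_k$ are simple, and that the moduli of its residues add up to at most $\gamma$. Since $h_k(\infty)=0$, it is a sum of the kind considered in Theorem 1.2.

The eigenvalues of $(1-s)A_nq_n+sP$ can be labeled so as to be continuous in $s\in[0,1]$. This pairs the $b_j$ with the $\lambda_j$ along curves. Let $X$ be one of these curves, and suppose its diameter $\ell$ is positive.

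If $z\in X$ is not one of the $r_{ij}$, then $I+s(F(z)-I)$ is singular for some $s\in[0,1]$. Hence $|\rho^kR_k(z)|\ge1$ for some $k$, and
$$\sum_{l=1}^n\frac1l\log^+|e\rho h_l(z)|\ \ge\ \frac1k\sum_{l=1}^k\log|e\rho h_l(z)|\ \ge\ 1.\tag{3}$$
For the measure of Theorem 1.2,
$$\int\log^+|e\rho h_l|\,d\mu=\int_1^\infty\mu\{|e\rho h_l|\ge\tau\}\frac{d\tau}\tau\le\frac{ec_0\gamma\rho}{\ell}.$$
Integrating (3) therefore gives $\ell\le ec_0\gamma\rho\sum_{l\le n}1/l$. ∎

For a Newton basis Theorem 1.2 is not needed. Each $h_l$ is then a single fraction, and we can take for $\mu$ a measure on $X$ that projects onto the uniform distribution on a diameter of $X$. This gives $d(P)\le2e\rho(1+\log n)$.

The same argument shows that there is no growth at all in the classical bases.

**Corollary 2.1.** *In the monic Jacobi, Hermite or Laguerre basis, $d(P)\le C\rho$, where $C$ depends only on the parameters of the family.*

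**Proof.** Let $J$ be the Jacobi matrix of $q_n$, with off-diagonal entries $\beta_1,\dots,\beta_{n-1}>0$, and let $W$ be the distance between the extreme zeros of $q_n$. With constants depending on the family, $\beta_j\ge cj^s$ and $W\le Cn^s$, where $s=0,\frac12,1$, respectively. Hence $\beta_{n-k+1}\cdots\beta_{n-1}\ge(\theta W)^{k-1}$ for a fixed $\theta>0$.

If $\rho>\theta W/2$, then Theorem 1.1 and interlacing give $d(P)\le W+\rho\le(1+2/\theta)\rho$.

Otherwise, note that $\beta_{n-k+1}\cdots\beta_{n-1}R_k$ is an entry of $(zI-J)^{-1}$. The moduli of the residues of $\rho^kR_k$ thus add up to at most $2^{1-k}\rho$. The sets $\{|\rho^kR_k|\ge1\}$ cover all but finitely many points of the curve $X$ above, so Theorem 1.2 yields $\ell\le2c_0\rho$. ∎

### 2.2 Bases with real zeros

From now on all $r_{ij}$ are real, and we write $z=x+iy$. A real affine change of variable leaves $\rho$ unchanged and multiplies $\gamma$ and $d(P)$ by the same factor. We may therefore assume that $\gamma\rho=\varepsilon$, for any $\varepsilon\in(0,1/35]$ we choose. No constant below depends on $\varepsilon$.

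By (1) and (2),
$$|\rho^kR_k(z)|\le(\varepsilon/|y|)^k\quad(y\ne0),\qquad\|F(z)-I\|\le\varepsilon/|y|\quad(|y|\ge\varepsilon).\tag{4}$$
Thus $|\operatorname{Im}\lambda_j|\le\varepsilon$. Wherever $\|F-I\|\le\varepsilon$, and in particular for $|y|\ge1$, we use the branch $\log\det F=\operatorname{tr}\log F$. It vanishes at infinity and has modulus at most $2m\varepsilon$.

Let $N(a,b)$ be the number of zeros of $q_n$ in the interval $(a,b)$, and let
$$\Phi(t)=\frac1m\Big(\#\{j:b_j<t\}-\#\{j:\operatorname{Re}\lambda_j<t\}\Big).$$
Call $t$ *regular* if the line $x=t$ contains no $b_j$ and no $\lambda_j$. The change of $\arg\det F$ along this line, traversed upward, is then $-2\pi m\Phi(t)$.

**Lemma 2.1.** *Let $t\in\mathbb R$, $r\ge10$, $\nu=N(t-r,t+r)$, and*
$$B(z)=\prod_b\frac{r(z-b)}{r^2-(b-t)(z-t)},$$
*where $b$ ranges over those $\nu$ zeros of $q_n$. Then $f=\det(BF)$ is analytic in $|z-t|<r$, and its zeros there are those of $\det P$. For $|z-t|\le r/2$,*
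$$\|B(z)(F(z)-I)\|\le\varepsilon,\qquad|f(z)|\le(2r^\nu)^m|f(t+i)|.$$

**Proof.** Let $t=0$. The first assertion holds because $B/q_n$ has neither zeros nor poles in $|z|<r$.

On $|z|=r$ we have $|B|=1$ and $|z^2-r^2|=2r|y|$. By (4), the rational function $(z^2-r^2)^kB\rho^kR_k$ is bounded there by $(2r\varepsilon)^k$. It has no poles inside, so the same bound holds in the disk. For $|z|\le r/2$ this gives $|B\rho^kR_k|\le(8\varepsilon/(3r))^k\le\varepsilon$, and (2) gives the first inequality.

Consequently $|f|\le(1+\varepsilon)^m$ there. Each factor of $B(i)$ has modulus at least $1/r$, so $|f(i)|\ge(1-\varepsilon)^mr^{-\nu m}$. ∎

**Lemma 2.2.** *For regular $t$, $\ |\Phi(t)|\le5N(t-10,t+10)$.*

**Proof.** Use Lemma 2.1 with $r=10$. If $\nu=0$, then $\|F-I\|\le\varepsilon$ on the whole line $x=t$, so $\Phi(t)=0$.

If $\nu\ge1$, apply Lemma 1.1(a) in $|z-t-i|\le4$. Between $t-i$ and $t+i$, $\arg f$ changes by at most $\pi m(2+4\nu)$, while $\arg B^m$ changes by at most $2\pi m\nu$. On the rest of the line, $\arg\det F$ changes by at most $4m\varepsilon$. Hence $|\Phi(t)|\le3\nu+2\le5\nu$. ∎

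We next describe what a large matching distance entails. Order the $b_j$ and the $\operatorname{Re}\lambda_j$ increasingly, and let $L=\max_j|\operatorname{Re}\lambda_j-b_j|$. Then $d(P)\le L+\varepsilon$, and it is enough to consider $L\ge44$.

After a translation and possibly a reflection, $b_l=0$ and $\operatorname{Re}\lambda_l=L$ for some $l$. At least $l$ of the $b_j$ are nonpositive, and at most $l-1$ eigenvalues have real part less than $L$. Therefore
$$\Phi(t)>N(0,t)+\frac1m\#\{j:t\le\operatorname{Re}\lambda_j<L\}\qquad(0<t<L).\tag{5}$$
Let $M=N(0,21)$. For a regular $t\in(10,11)$, Lemma 2.2 gives $\Phi(t)\le5M$. With (5), this shows that
$$M\ge1,\qquad\#\{j:11\le\operatorname{Re}\lambda_j<L\}\le5Mm.\tag{6}$$

**Proof of Theorem 2.1(b).** Take $\varepsilon=1/35$. Let $\phi(z)=\exp(-\cosh(z-L/2))$, let $\psi$ be a primitive of $\phi$, and put $\omega(x)=\phi(x)^{1/2}$. Since $\cos1>1/2$, we have $|\phi(x+iy)|\le\omega(x)$ for $|y|\le1$. Moreover, $\omega\le1$, $\int_{\mathbb R}\omega<3$, and $\omega\le\omega_0:=\omega(21)$ outside $[21,L)$.

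The residue theorem and an integration by parts give
$$\sum_j\big(\psi(\lambda_j)-\psi(b_j)\big)=-\frac1{2\pi i}\oint\phi\,\log\det F\,dz$$
on long rectangles with horizontal sides $y=\pm1$. Letting the length tend to infinity, we see that the sum has modulus at most $6m\varepsilon/\pi\le2m\varepsilon$.

Also, $|\psi(\lambda_j)-\psi(\operatorname{Re}\lambda_j)|\le\varepsilon\,\omega(\operatorname{Re}\lambda_j)$. Using (6), we obtain
$$\int_{\mathbb R}\phi\,\Phi\,dx=\frac1m\sum_j\big(\psi(\operatorname{Re}\lambda_j)-\psi(b_j)\big)\le2\varepsilon+\varepsilon(5M+n\omega_0)\le0.2M+n\omega_0.$$

On the other hand, $\Phi\ge M$ on $[21,L)$ by (5), and $\int_{21}^L\phi\ge2e^{-\cosh1}>0.4$. Since $|\Phi|\le n$ everywhere, the same integral is at least $0.4M-3n\omega_0$.

It follows that $\omega_0\ge1/(20n)$, that is, $\cosh(L/2-21)\le2\log20n$. Hence $L+\varepsilon\le46+2\log\log20n$, which is also true when $L<44$. Dividing by $\gamma\rho=1/35$ completes the proof. ∎

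### 2.3 Scalar polynomials

Let $m=1$. For an integer $K\ge0$, put $P_K=\sum_{j\ge n-K}A_jq_j$. Let $F_K$ and $\Phi_K$ be the functions $F$ and $\Phi$ that belong to $P_K$. Since $F_K$ also has the form (2), both (4) and Lemma 2.1 apply to it.

The next lemma is a form of the classical theory of quasi-orthogonal polynomials [11]. Its proof uses only divisibility or orthogonality, and both survive our change of variable.

**Lemma 2.3.** *Under the hypotheses of Theorem 2.1(c), $P_K$ has at most $K$ nonreal zeros, and $\Phi_K(t)\le K$ whenever $q_n(t)\ne0$.*

**Proof.** We may assume that $K<n$ and that $P_K$ is not a multiple of $q_n$. In a Newton basis, $q_{n-K}$ divides both $P_K$ and $q_n$, which proves both claims.

In an orthogonal basis, $P_K$ is orthogonal to all polynomials of degree less than $n-K$. Its values at the zeros of $q_n$ must then change sign at least $n-K$ times. Otherwise some polynomial of degree less than $n-K$ would have the same signs, and Gauss quadrature would contradict orthogonality.

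So $P_K$ vanishes in $n-K$ disjoint open intervals whose endpoints are zeros of $q_n$. If $j$ zeros of $q_n$ lie to the left of $t$, at most $n-j$ of the right endpoints exceed $t$. Hence at least $j-K$ zeros of $P_K$ lie to the left of $t$. ∎

**Proof of Theorem 2.1(c).** We will show that, for a suitable absolute $\varepsilon$,
$$N(0,a+50)\ge\exp N(0,a-1)\qquad(50\le a\le L-5).\tag{7}$$
Since $N(0,49)\ge1$ and $q_n$ has only $n$ zeros, iterating (7) gives $L\le55+51\log^*n$, as required.

Fix $a$, and put
$$\nu=N(0,a+50),\qquad K=\Big\lfloor\frac{M+\log\nu}2\Big\rfloor,\qquad g=\frac{F'}F-\frac{F_K'}{F_K}=\frac{P'}P-\frac{P_K'}{P_K}.$$
It suffices to find a regular $t$ with $|t-a|\le1/2$ and $\Phi(t)=\Phi_K(t)$. Indeed, (5) and Lemma 2.3 then give
$$2N(0,a-1)\le2K\le M+\log\nu\le N(0,a-1)+\log\nu,$$
which is (7).

*Step 1: first bounds on $g$.* For $|y|\ge1/2$, (2) and (4) give $|F-F_K|\le(2\varepsilon)^{K+1}$ and $|F_K|\ge1/2$. Hence $|\log(F/F_K)|\le4(2\varepsilon)^{K+1}$ there. By Cauchy's estimate,
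$$|g|\le8(2\varepsilon)^{K+1}\qquad(|y|=1).\tag{8}$$

Apply Lemma 2.1, with center $a$ and $r=50$, to $F$ and $F_K$. Then apply Lemma 1.1 to $BF$ and $BF_K$ in $|z-a-i|\le20$, with $\kappa=5\nu$. We find that $PP_K$ has at most $15\nu$ zeros $\zeta$ in $|z-a-i|\le10$, and that
$$|g(z)|\le C\nu+\sum_\zeta|z-\zeta|^{-1}\qquad(|z-a-i|\le5).$$

Call $t\in[a-4,a+4]$ *good* if $q_n(t)\ne0$ and $|t-\operatorname{Re}\zeta|\ge1/(120\nu)$ for all these $\zeta$. Good points are regular for both $P$ and $P_K$. The remaining points of the interval have measure at most $1/4$. For good $t$,
$$|g|\le C\nu^2\quad\text{on the segment }S_t=[t-i,t+i].\tag{9}$$

*Step 2: positivity.* Let $Q$ be a rectangle with horizontal sides $y=\pm1$ and with vertical sides at good points of $[a-4,a-3]$ and $[a+3,a+4]$. Let $u$ be the monic polynomial whose zeros are the zeros of $P$ in $Q$ and the nonreal zeros of $P_K$ in $Q$. By (6) and Lemma 2.3, its degree $s$ satisfies $s\le5M+K\le11(K+1)$.

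For $T>0$, put
$$\phi(z)=u(z)\,\overline{u(\bar z)}\,e^{-T(z-a)^2}.$$
The diameter of $Q$ is less than $9$. By (8) and (9), on the boundary of $Q$,
$$|\phi g|\le\delta:=C\,81^s\big(e^T(2\varepsilon)^{K+1}+\nu^2e^{-8T}\big).$$

The only poles of $\phi g$ in $Q$ are simple poles at real zeros $\xi$ of $P_K$ that are not zeros of $P$. Because $\phi\ge0$ on the real axis, the residues there are $-w_\xi$ with $w_\xi\ge0$. The residue theorem therefore gives $\sum w_\xi\le4\delta$.

Hence $|\sum w_\xi/(z-\xi)|\le C\nu\delta$ on the boundary of $Q$ and on every good segment $S_t$. Since $\phi g+\sum w_\xi/(z-\xi)$ is analytic in $Q$, the maximum principle yields
$$|\phi g|\le C\nu\delta\quad\text{on every good segment }S_t\subset Q.\tag{10}$$

*Step 3: choice of $t$.* For any real $x$, the mean of $\log|t-x|$ over a set of measure at least $3/4$ is at least $\log(3/8)-1>-2$. Average over the good points of $[a-\frac12,a+\frac12]$ and sum over the real parts $x$ of the zeros of $u$. This produces a good $t$ in that interval with $|\phi|\ge e^{-4s-T}$ on $S_t$.

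As $s\le11(K+1)$ and $\nu\le e^{2(K+1)}$, (10) shows that, for an absolute constant $C_1\ge1$,
$$|g|\le C_1^{K+1}\big(e^{2T}(2\varepsilon)^{K+1}+e^{-T}\big)\quad\text{on }S_t.$$
Choose $\varepsilon=1/(128C_1^3)$ and $e^T=(4C_1)^{K+1}$. Then $|g|\le1/2$ on $S_t$.

The change of $\arg(F/F_K)$ along the whole line $x=t$ is thus at most $1+16\varepsilon<2\pi$ in modulus. It equals $2\pi(\Phi_K(t)-\Phi(t))$, where both terms are integers. Hence $\Phi(t)=\Phi_K(t)$. ∎

## 3 Examples

This section proves Theorem 2.2. In each example the eigenvalues are moved one unit at a time, in the spirit of Runge's pole shifting, while the Cauchy radius stays bounded. The three orders arise from the increase in degree that one move costs. The norm is the $1$-, $2$- or $\infty$-norm.

### 3.1 Newton expansions

Given nodes $a_1,\dots,a_n$, let $w_k=\prod_{l\le k}(z-a_l)$. The polynomials $q_j=w_n/w_{n-j}$ form a Newton basis. For monic $P$, formula (2) reads
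$$\frac P{w_n}=I+\sum_{k=1}^n\frac{D_k}{w_k}.$$
Call $P$ *$\Gamma$-bounded* if $\|D_k\|\le\Gamma^k$ for all $k$. This implies $\rho\le2\Gamma$. Multiplying $P$ by $z-a$ and appending the node $a$ preserves $\Gamma$-boundedness. We call this *padding at $a$*.

**Lemma 3.1.** *Let $P$ be monic of degree $N$ and $\Gamma$-bounded. Let $V$ be a monic scalar polynomial with all zeros in $|z|<r$, where $2r\le\Gamma$. Suppose that a matrix polynomial $\tilde P$ satisfies*
$$\tilde P/V=P+O(1/z)\quad(z\to\infty),\qquad\|\tilde P/V\|\le\Gamma^N\quad(|z|=r).$$
*Then $\tilde P$ is $\Gamma$-bounded for the nodes of $P$ followed by the zeros of $V$.*

**Proof.** Let $V_j$ be the product of the first $j$ linear factors of $V$, and write $\tilde P/V=P+\sum_{j\ge1}D_{N+j}/V_j$. Dividing by $w_N$ gives the expansion of $\tilde P$, whose coefficients $D_1,\dots,D_N$ are those of $P$. The others are
$$D_{N+j}=\frac1{2\pi i}\oint_{|z|=r}\frac{\tilde P}V\,V_{j-1}\,dz,$$
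so $\|D_{N+j}\|\le r\Gamma^N(2r)^{j-1}\le\Gamma^{N+j}$. ∎

Real nodes will come from polynomials of Bernstein–Szegő type [12, §2.6].

**Lemma 3.2.** *Let $p$ be a monic scalar polynomial of degree $N\ge1$ with all zeros in $[-3,3]$, and let $K\ge1$ be an integer. There are monic polynomials $v$ and $\tilde p$ with all zeros in $[-2,2]$, with $\deg v=6KN4^K$ and $\deg\tilde p=\deg v+N$, such that $f=pv/\tilde p$ satisfies*
$$|\log f(z)|\le11N\,(9/|z|)^{K+1}\qquad(|z|\ge9).$$

**Proof.** Write $z=t+1/t$ with $|t|\le1$, and let $E(t)=t^Np(z)=\prod_\zeta(1-\zeta t+t^2)$, where $\zeta$ ranges over the zeros of $p$. Let $J=6N4^K$. For $|t|\le1/4$ we have $|\log E|\le N\log(16/3)\le2N$, and hence $|E^{-1/J}-1|\le4N/J$.

Let $G$ be the Taylor polynomial of degree $K$ of $E^{-1/J}$. By Cauchy's estimates, $|G-1|\le8/9$ for $|t|\le1$, and $|G-1|\le4N/J$ for $|t|\le1/8$. Thus $H=G^J$ is a real polynomial of degree at most $M=JK$ without zeros in $|t|\le1$. Define
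$$v(z)=t^{-M}H(t)+t^MH(1/t),\qquad\tilde p(z)=t^{-M-N}+t^{M+N}.$$
These are monic polynomials in $z$ of the stated degrees.

The function $B(t)=t^MH(1/t)/H(t)$ is analytic in the closed unit disk and has modulus $1$ on its boundary. Hence $v=t^{-M}H(1+t^MB)$ does not vanish for $0<|t|<1$, and neither does $\tilde p$. Their zeros therefore lie in $[-2,2]$.

Finally,
$$\log f=\log E+J\log G+\log(1+t^MB)-\log(1+t^{2M+2N}).$$
This is $O(t^{K+1})$ as $t\to0$. Its modulus is at most $2N+8N+1\le11N$ for $|t|\le1/8$, and in particular for $|z|\ge9$. The Schwarz lemma completes the proof. ∎

### 3.2 Extremal examples

When passing from $P_s$ to $P_{s+1}$ below, we always move the origin to $s+1$.

**Example 1 (complex nodes).** We claim that $P_s=(z-s)^{2^s}$ is $18$-bounded for a sequence of nodes that begins with $0$. This is clear for $s=0$.

In the shifted variable, $P_s=(z+1)^N$ and $P_{s+1}=z^{2N}$, where $N=2^s$. Division gives
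$$z^{2N}=(z+1)^NV(z)+R(z),\qquad R(z)=\sum_{j<N}(-1)^j\binom{2N}j(z+1)^j.$$
Since $\deg R<\deg V$, we have $P_{s+1}/V=P_s+O(1/z)$. For $|z|\ge8$,
$$|R|\le\tfrac12\,4^N|z+1|^N\le\tfrac12|z|^{2N}.$$
So the zeros of $V$ lie in $|z|<8$, and $|P_{s+1}/V|\le2\cdot9^N\le18^N$ on $|z|=8$. Lemma 3.1 proves the claim.

Take $S=\lfloor\log_2n\rfloor$ and pad $P_S$ at $S$. The polynomial $(z-S)^n$ then has $\rho\le36$, while $q_n(0)=0$ forces $d(P)\ge S$. This proves Theorem 2.2(a).

**Example 2 (real nodes, scalar coefficients).** Let $\Gamma=12e^{11}$. Starting from $P_0=z$ with the node $0$, we construct $\Gamma$-bounded polynomials $P_s$ with real nodes and with all zeros in $[s-2,s+2]$.

If $P_s$ has degree $N$, apply Lemma 3.2 to it, in the shifted variable, with $K=N$. Put $P_{s+1}=\tilde p$. Then
$$P_{s+1}/v=P_s/f=P_s+O(1/z),$$
and this function is bounded by $12^Ne^{11N}$ on $|z|=9$. So Lemma 3.1 applies.

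The new degree is $N+6N^24^N\le e^{4N}\le\exp\exp\exp N$. Hence $\deg P_S\le n$ for $S=\lfloor(\log^*n-1)/3\rfloor$. After padding at $S$, we have $d(P)\ge S-2$ and $\rho\le2\Gamma$. This proves Theorem 2.2(c).

**Example 3 (real nodes, matrix coefficients).** Here we use Lemma 3.2 with $K$ of order $\log N$ only. The resulting error is absorbed by a linear pencil and by triangular factors of determinant $1$, which create no eigenvalues.

Fix an integer $S\ge2$. Let $N_0=S+1$ and $P_0=z^{N_0}I$, with all nodes at $0$. For $s\le S$ we construct monic matrix polynomials
$$P_s=\Pi_s\,p_s\,U_s$$
of degree $N_s$ that are $\Gamma$-bounded with real nodes, where $\Gamma$ is absolute. The factors will have the following properties.

1. $\Pi_s=\prod_{j=1}^s(zI-Z_j)$, where $Z_j$ is diagonal and $\|Z_j-jI\|\le36$.
2. $p_s$ is a monic scalar polynomial of degree $N_s-s$ with all zeros in $[s-2,s+2]$.
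3. $U_s=E_1\cdots E_{8s}$ and $U_s(\infty)=I$. Each $E_j$ is a unit triangular polynomial in $1/(z-s)$, and $\|E_j\|\le432^{N_{s-1}}$ for $|z-s|\ge1$.
4. $8sN_{s-1}\le N_s\le CN_{s-1}^6$ for $s\ge1$.

The $p_s$ and $N_s$ will be determined by a scalar recursion that does not involve $m$. We may thus take $m=N_0N_1\cdots N_{S-1}$.

Suppose that $P_s$ has been constructed, with $s<S$. Let $N=N_s$ and shift the origin. For a function $Y$ analytic at infinity, let $[Y]$ be its Taylor polynomial of degree $N$ in $1/z$.

*The scalar factor and the pencil.* Apply Lemma 3.2 to $p_s$, taking the least $K$ with $2^K\ge55N^2$. Then $\deg v\le CN^6$, and $|\log f|\le1/(10N)$ for $|z|\ge18$. Hence $|f^N-1|\le1/5$ there, and Cauchy's estimates give $|[f^N]-1|\le1/5$ for $|z|\ge36$. Consequently,
$$[f^N]=\prod_{j=1}^N(1-\zeta_j/z),\qquad|\zeta_j|\le36.$$
Let $Z$ be the direct sum of $m/N$ copies of $\operatorname{diag}(\zeta_1,\dots,\zeta_N)$, and put $\Lambda=f\,(I-Z/z)^{-1}$.

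*The triangular factors.* Let $g_j$ be the product of the first $j$ diagonal entries of $\Lambda$. Then $g_N=1+O(z^{-N-1})$. For $|z|\ge72$ we have $\|\Lambda^{\pm1}\|\le3$ and $|g_j^{\pm1}|\le3^j$. Up to $O(z^{-N-1})$, each block of $\Lambda$ equals
$$\operatorname{diag}(g_1,g_1^{-1},g_3,g_3^{-1},\dots)\cdot\operatorname{diag}(1,g_2,g_2^{-1},g_4,g_4^{-1},\dots),$$
where only $g_1,\dots,g_{N-1}$ are used and a leftover last entry is $1$. To each pair of entries we apply Whitehead's identity [8],
$$\begin{pmatrix}g&0\\0&g^{-1}\end{pmatrix}=\begin{pmatrix}1&0\\g^{-1}&1\end{pmatrix}\begin{pmatrix}1&1-g\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1&1\end{pmatrix}\begin{pmatrix}1&1-g^{-1}\\0&1\end{pmatrix}.$$
This gives $\Lambda=G_1\cdots G_8+O(z^{-N-1})$. The $G_j$ are unit triangular and analytic for $|z|\ge72$, where $\|G_j\|\le2+3^{N-1}\le3^N$. Define
$$U_{s+1}=[G_1]\cdots[G_8]\,[E_1]\cdots[E_{8s}]=\Lambda U_s+O(z^{-N-1}).\tag{11}$$

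The bound on $E_j$ in property 3 holds for $|z|\ge2$ in the shifted variable. For $|z|\ge1$, Cauchy's estimates and property 4 therefore give
$$\|[G_j]\|\le2\cdot216^N\le432^N,\qquad\|[E_j]\|\le2^{N+1}432^{N_{s-1}}\le432^N.$$
So property 3 is preserved. For $|z|\ge4$ the same estimates give the better bound $\|[E_j]\|\le2\cdot432^{N_{s-1}}$.

*The new polynomial.* With $k=8(s+1)N$, put
$$\Pi_{s+1}=\Pi_s\,(zI-Z),\qquad p_{s+1}=z^k\tilde p,\qquad V=z^{k+1}v.$$
Since $U_{s+1}$ has degree at most $k$ in $1/z$, the product $P_{s+1}=\Pi_{s+1}p_{s+1}U_{s+1}$ is a monic matrix polynomial. Its degree is $N+\deg V$, and properties 1, 2 and 4 hold. As $\Pi_sp_s$ has degree $N$, (11) gives
$$P_{s+1}/V=\Pi_s\,p_s\,\Lambda^{-1}U_{s+1}=P_s+O(1/z).$$
By property 4, the product of the $[E_j]$ has norm at most $864^N$ on $|z|=72$. On this circle, therefore,
$$\|P_{s+1}/V\|\le(108+s)^s\cdot75^N\cdot3\cdot432^{8N}\cdot864^N.$$
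Since $N\ge8^s$, this is at most $\Gamma^N$ for an absolute $\Gamma\ge144$. Lemma 3.1 completes the induction.

*The matching distance.* We have $\det P_S=p_S^m\det\Pi_S$, so at most $Sm$ eigenvalues lie outside $[S-2,S+2]$. But $0$ occurs at least $(S+1)m$ times among the $b_j$. Hence $d(P_S)\ge S-2$, and this remains true after padding at $S$. By property 4, $N_S\le\exp\exp(CS)$, so we can take $S\ge c\log\log n$.

Finally, replace each coefficient $X+iY$ by the real matrix $\left(\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right)$. This at most doubles the norms and adjoins the conjugate eigenvalues, so the same count applies. This proves Theorem 2.2(b).

To pass to orthogonal bases in Examples 2 and 3, keep the coefficients $A_j$ and replace the basis by
$$q_j=(z-a_{n+1-j})q_{j-1}-\beta q_{j-2},\qquad q_0=1,\quad q_{-1}=0.$$
For $\beta>0$ this basis is monic and orthogonal by Favard's theorem. The Cauchy radius is unchanged, and $d(P)$ is continuous at $\beta=0$. Taking $\beta$ small completes the proof of Theorem 2.2. ∎

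**Summary**

In an admissible basis, the Cauchy radius controls a one-to-one matching of the eigenvalues with the zeros of $q_n^m$, without any assumption that the inclusion disks are separated. The largest value of $d(P)/(\gamma\rho)$ has order $\log n$ in general, $\log\log n$ for real zeros and unrestricted matrix size, and $\log^*n$ for real scalar polynomials in orthogonal bases. It is bounded in each of the classical monic bases.

We have not optimized the constants. We have also not determined the order for complex scalar polynomials in orthogonal bases, or for a fixed matrix size in general bases with real zeros. Our results place both between $\log^*n$ and $\log\log n$.
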